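# Budgeted Maximization of Submodular Functions without Values or Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lin and Bilmes (2010) gave a $(1-e^{-1/2})$-approximation for maximizing a monotone submodular function under a budget constraint. Their algorithm, like the later ones that reach the optimal factor $1-1/e$, computes with function values and costs. We show that neither is needed. A deterministic algorithm that only asks whether a set fits the budget, and which of two such sets is better, achieves $1-1/e-\varepsilon$ in time $n^{O(1/\varepsilon)}$. The exponent is optimal up to a constant factor. If the costs are known, comparisons alone give exactly $1-1/e$ in polynomial time.

## 1 Introduction

An extractive summary is a set of sentences chosen under a length limit. Lin and Bilmes (2010) modeled its quality by a submodular function and the limit by a budget. Their modified greedy algorithm selects sentences by the ratio of gain to cost, and then compares the result with the best single sentence. Their main theorem states that it achieves the factor $1-e^{-1/2}\approx 0.393$ for monotone objectives.

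That constant is now well understood. The exact factor of their algorithm is about $0.42944$ (Baliga et al., 2026). Another greedy algorithm reaches $1-1/e$ with $O(n^2)$ function evaluations (Jiang et al., 2026), and no larger constant is possible with polynomially many evaluations (Nemhauser and Wolsey, 1978).

These guarantees assume that gains and costs are available as numbers. Lin and Bilmes already observed that the two may be poorly calibrated, and they introduced a tunable exponent to compensate. The numbers can also be missing altogether. A judge may say which of two summaries is better without scoring either, and a display system may report only whether a text fits.

In this paper, we remove both numerical assumptions from the theorem and obtain the factor $1-1/e-\varepsilon$. Our algorithm never sees a function value, a cost, or the budget. We also determine what each kind of information is worth. Hiding the values loses nothing in the approximation factor. Hiding the costs loses an arbitrarily small $\varepsilon$, and no algorithm with polynomially many queries can avoid this loss.

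The advance over the results above is in the hypotheses. When values and costs are both available, the algorithm of Jiang et al. remains the faster way to reach $1-1/e$.

## 2 Background on Submodularity

Let $V$ be a set of $n$ units and let $f:2^V\to\mathbb R$. The gain of $v$ with respect to $S$ is $\rho_v(S)=f(S\cup\{v\})-f(S)$. We call $f$ *normalized* if $f(\emptyset)=0$, *monotone* if all gains are non-negative, and *submodular* if

$$\rho_v(T)\le\rho_v(S)\qquad\text{whenever } S\subseteq T\subseteq V\setminus\{v\}. \tag{1}$$

We assume all three properties. For disjoint subsets $P_1,\dots,P_h$ of a set $S$, deleting the $P_i$ one after another and applying (1) gives

$$\sum_{i=1}^h\bigl(f(S)-f(S\setminus P_i)\bigr)\le f(S). \tag{2}$$

For $x\in\mathbb R^V$ we write $x(S)=\sum_{v\in S}x_v$.

## 3 Problem Setup

Given real costs $c_v\ge0$ and a budget $\mathcal B\ge0$, the problem is

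$$\max_{S\subseteq V}\{f(S): c(S)\le\mathcal B\}. \tag{3}$$

A set satisfying the constraint is *feasible*. We write $S^*$ for an optimal solution and $K$ for the largest size of a feasible set.

An algorithm is given $V$ and may ask two kinds of questions, which are answered without error.

- A **feasibility test** asks whether a set is feasible.
- A **comparison** asks, for two feasible sets $S$ and $T$, whether $f(S)\ge f(T)$.

The answers do not change if the judge applies an unknown strictly increasing transformation to $f$, so no calibration is required.

We delete every unit that is infeasible on its own. When the costs are known, we also assume they are positive. This is without loss of generality: include the set $V_0$ of zero-cost units in every solution and work with $f(\cdot\cup V_0)-f(V_0)$.

## 4 Algorithms

The obvious algorithm in this model repeatedly adds the best unit that still fits. It has no constant guarantee. For example, let $f$ be additive and $\mathcal B=k$, with one unit of cost $k$ and value $2$, and $k$ units of cost $1$ and value $1$. The algorithm obtains $2$, while the optimum is $k$.

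We deal with the missing values and the missing costs separately. Suppose first that the costs are known. Instead of ranking units by gain per cost, Algorithm 1 keeps one set for each rounded cost level. Every use of "best" below is implemented by comparisons.

**Algorithm 1** Table$(Y,N)$, for a feasible set $Y$ and a positive integer $N$

1. If $c(Y)=\mathcal B$, return $Y$.
2. Set $a_v\leftarrow\lceil Nc_v/(\mathcal B-c(Y))\rceil$ for $v\notin Y$, and $G_0\leftarrow Y$.
3. For $b=1,\dots,N$, let $G_b$ be the best of $G_{b-1}$ and the sets $G_{b-a_v}\cup\{v\}$ with $v\notin Y$ and $a_v\le b$.
4. Return $G_N$.

By induction, every candidate $S$ at level $b$ contains $Y$ and has $a(S\setminus Y)\le b$, so it is feasible. The algorithm makes at most $nN$ comparisons.

**Algorithm 2** Known costs

1. Compute $K$ by sorting the costs.
2. Return the best output of Table$(Y,20K^2)$ over all feasible $Y$ with $|Y|\le2$.

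Now suppose the costs are hidden. We cannot hope to recover the feasible family exactly. Indeed, take unit costs and $\mathcal B=m$, and lower the costs of some $m+1$ units to $m/(m+1)$. This changes the feasibility of just one set, which can be any of $\binom n{m+1}$ candidates.

We therefore look for surrogate costs $w$, with budget $1$, that are correct on a small family of sets. Fix $\varepsilon\in(0,1)$ and let $q=4\lceil1/\varepsilon\rceil$. Number the units so that $w_1\ge\dots\ge w_n$. Call a set *simple* if it is a union of at most $4q+3$ intervals in this order. Call a set $S$ a *counterexample* if exactly one of $c(S)\le\mathcal B$ and $w(S)\le1$ holds.

**Algorithm 3** Hidden values and hidden costs

1. Obtain the next proposal $w$ from the ellipsoid method (Lemma 4).
2. If some $w_v\le0$, report this coordinate and go to line 1.
3. Test all simple sets. If one is a counterexample, report it and go to line 1.
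4. Run Algorithm 2 with costs $w$ and budget $1$, testing each set before it is compared or returned. If one is infeasible, report this counterexample and go to line 1.
5. Return the output of line 4.

Line 4 guarantees a feasible output. The main difficulty is that $w$ might badly overestimate the cost of $S^*$, a set that need never be tested. We show that agreement on the simple sets prevents this.

### 4.1 Analysis of performance guarantee

Our main result is the following.

**Theorem 1.** *For every normalized monotone submodular $f$ and every $\varepsilon\in(0,1)$, Algorithm 3 returns a feasible set $G_f$ with*

$$f(G_f)\ge\Bigl(1-\frac1e-\varepsilon\Bigr)f(S^*). \tag{4}$$

*It is deterministic and runs in time $n^{O(1/\varepsilon)}$. Its only access to $f$, $c$ and $\mathcal B$ is through $n^{O(1)}$ comparisons and $n^{O(1/\varepsilon)}$ feasibility tests.*

*Proof.* See Appendix. □

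These bounds do not depend on the size or precision of the hidden numbers. When only the values are hidden, the $\varepsilon$ can be removed.

**Theorem 2.** *Suppose $c$ and $\mathcal B$ are known and $f$ is available only through comparisons.*

*(a) Algorithm 2 achieves the factor $1-1/e$ with $O(n^3K^2)$ comparisons.*

*(b) For $\varepsilon\in(0,1)$, Table$(\emptyset,\lceil2K/\varepsilon^2\rceil)$ achieves the factor $(1-\varepsilon)/2$ with $O(nK/\varepsilon^2)$ comparisons.*

*Proof.* See Appendix. □

By part (b), $O(n^2)$ comparisons already give a better factor than the modified greedy algorithm obtains from exact values. The next theorem shows that, with hidden costs, both the loss of $\varepsilon$ and an exponent of order $1/\varepsilon$ are necessary.

**Theorem 3.** *Fix $\varepsilon\in(0,1/12]$. Consider a possibly randomized algorithm that knows $\mathcal B$ and may evaluate $f$ on arbitrary sets, but accesses the costs only through feasibility tests. If it achieves the factor $1-1/e-\varepsilon$ in expectation, then in the worst case it makes*

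$$\Omega_\varepsilon\bigl(n^{\lfloor1/(6\varepsilon)\rfloor}\bigr)$$

*queries. In particular, polynomially many queries cannot give the factor $1-1/e$.*

*Proof.* See Appendix. □

### 4.2 Related work

The argument for $1-e^{-1/2}$ goes back to Khuller et al. (1999). It had a gap, which Tang et al. (2021) closed while proving $0.405$. Feldman et al. (2020) and Kulik et al. (2021) confined the factor of the modified greedy algorithm to $[0.427,0.42945]$, and Baliga et al. (2026) determined it.

Sviridenko (2004) obtained $1-1/e$ by enumerating triples. Feldman et al. and Kulik et al. showed that pairs suffice, and Jiang et al. (2026) reduced the number of evaluations to $O(n^2)$. All of these algorithms use numerical values and costs. Our proof of Theorem 2(a) adapts the pair argument of Feldman et al., and that of Theorem 2(b) adapts the augmentation argument of Yaroslavtsev et al. (2020).

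The closest predecessor of Algorithm 1 is the Pareto optimization method of Qian et al. (2017), from which we take the idea of keeping the best set at each cost. It only compares objective values, but it needs the costs, and its guarantee is $\frac12(1-1/e)$ with a time bound that need not be polynomial. The greedy algorithm for independence systems (Fisher et al., 1978) works in our model but fails on the example in Section 4. Fox and Woodruff (2026) study comparisons for symmetric submodular minimization. Kawase et al. (2019) study an unknown budget, with known costs and values. We know of no earlier constant factor for (3) from comparisons and feasibility tests alone.

Learning a threshold function from counterexamples by the ellipsoid method is due to Maass and Turán (1994). Our main new ingredient is Lemma 3, which shows that it suffices to search for counterexamples among the simple sets. Its grouping of consecutive units is in the spirit of Fernandez de la Vega and Lueker (1981). The objective used for Theorem 3 is a variant of the hard function of Nemhauser and Wolsey (1978), which we combine with a hidden discount on the costs.

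## 5 Appendix

We prove Theorem 2 first, then Theorem 1, and finally Theorem 3. In Algorithm 1, $f(G_b)$ is nondecreasing in $b$, and

$$f(G_{b+a_v})\ge f(G_b)+\rho_v(G_b)\qquad\text{for } v\notin Y,\ b+a_v\le N. \tag{5}$$

**Lemma 1.** *For all $S,T\subseteq V$, we have $f(T)\le f(S)+\sum_{v\in T\setminus S}\rho_v(S)$.*

*Proof.* This is shown by Nemhauser et al. (1978). □

**Lemma 2.** *Let $c(Y)<\mathcal B$, let $R\subseteq V\setminus Y$ be nonempty, and suppose $t=\max_{v\in R}a_v\le N$. Then*

$$f(G_N)\ge f(Y)+\bigl(1-e^{-(N-t)/a(R)}\bigr)\bigl(f(Y\cup R)-f(Y)\bigr). \tag{6}$$

*Proof.* Let $\Delta_b=\max\{0,f(Y\cup R)-f(G_b)\}$. Lemma 1 gives $\sum_{v\in R}\rho_v(G_b)\ge\Delta_b$, so some $v\in R$ has $\rho_v(G_b)\ge\Delta_ba_v/a(R)$. If $b\le N-t$, then (5) yields

$$\Delta_{b+a_v}\le\Bigl(1-\frac{a_v}{a(R)}\Bigr)\Delta_b\le e^{-a_v/a(R)}\Delta_b .$$

Start at $b=0$ and repeat this step until $N-t<b\le N$. Then $\Delta_N\le\Delta_b\le e^{-(N-t)/a(R)}\Delta_0$, which gives (6). □

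*Proof of Theorem 2(a).* There are $O(n^2)$ tables, each using $O(nK^2)$ comparisons. If $|S^*|\le2$, the choice $Y=S^*$ is optimal, so assume $|S^*|\ge3$.

Let $y_1\in S^*$ have the largest singleton value, let $y_2\in S^*\setminus\{y_1\}$ have the largest gain with respect to $\{y_1\}$, and put $Y=\{y_1,y_2\}$. Every other $v\in S^*$ satisfies

$$\rho_v(Y)\le\min\{f(\{y_1\}),\rho_{y_2}(\{y_1\})\}\le f(Y)/2 .$$

Lemma 1 then gives $f(Y)\ge2f(S^*)/K$. Let $z$ be the costliest unit of $S^*\setminus Y$, and let $R=S^*\setminus(Y\cup\{z\})$. By submodularity,

$$f(Y\cup R)\ge f(S^*)-f(Y)/2. \tag{7}$$

If $R=\emptyset$, this gives $f(Y)\ge\frac23f(S^*)$ and we are done.

Otherwise let $t=\max_{v\in R}a_v$ and $N=20K^2$. Rounding adds less than one per unit, so $2t\le a(R)+t\le a(R)+a_z\le N+K$. Hence $t\le N$ and

$$\frac{N-t}{a(R)}\ge1-\frac K{N+K-t}\ge1-\frac{2K}N=1-\frac1{10K}.$$

Put $\beta=1-e^{-1+1/(10K)}$. Then $1-\frac1e-\frac1{10K}\le\beta\le1-\frac1e$, and so $1-\frac32\beta>\frac1{20}$. By (6) and (7),

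$$f(G_N)\ge\beta f(S^*)+\Bigl(1-\frac32\beta\Bigr)f(Y)\ge\Bigl(\beta+\frac1{10K}\Bigr)f(S^*)\ge\Bigl(1-\frac1e\Bigr)f(S^*).\qquad\square$$

*Proof of Theorem 2(b).* We may assume $S^*\ne\emptyset$. Let $z$ be its costliest unit, $R=S^*\setminus\{z\}$, and $F=f(G_N)$. Since $a_z\le N$, we have $F\ge f(\{z\})$. So we may also assume $R\neq\emptyset$. There are two cases.

Case 1: $a(R)\le K/\varepsilon$. In Lemma 2 we have $(N-t)/a(R)\ge2/\varepsilon-1\ge1/\varepsilon$. Hence $F\ge(1-\varepsilon)f(R)$, and

$$2F\ge f(\{z\})+(1-\varepsilon)f(R)\ge(1-\varepsilon)f(S^*).$$

Case 2: $a(R)>K/\varepsilon$. For $b\le N-a_z$, inequality (5) gives $f(G_b\cup\{z\})\le F$. By Lemma 1 and submodularity, $\sum_{v\in R}\rho_v(G_b)\ge f(S^*)-F$. Since $a_v\le a_z$ on $R$, some $v\in R$ satisfies

$$f(G_{b+a_v})\ge f(G_b)+\frac{a_v}{a(R)}\bigl(f(S^*)-F\bigr).$$

Repeat this step from $b=0$ until $b>N-a_z$. We have $N-a_z\ge a(R)-K\ge(1-\varepsilon)a(R)$. Thus $F\ge(1-\varepsilon)(f(S^*)-F)$, and again $2F\ge(1-\varepsilon)f(S^*)$. □

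The next lemma is the key step for hidden costs. It does not involve $f$.

**Lemma 3.** *Let $w_1\ge\dots\ge w_n>0$, and suppose no simple set is a counterexample. Let $O=\{o_1<o_2<\cdots\}$ be any feasible set, and let $D=\{o_q,o_{2q},\dots\}$ consist of every $q$th member. Then*

$$w(O)\le1+4w(D). \tag{8}$$

*Proof.* We call $w_v$ the weight of $v$. The plan is to replace the later members of $O$ by a single interval, with no increase in true cost and little loss of weight.

Suppose $|O|<q$, or fewer than $q$ non-members of $O$ come after $o_q$. Then $O$ is a union of at most $2q$ intervals, so $w(O)\le1$. Assume neither holds, and put $\mu=w_{o_q}$. Every unit after $o_q$ weighs at most $\mu$. We may assume $w(O)>1+2\mu$, since otherwise (8) holds.

Let $M$ consist of the first $q$ non-members after $o_q$, let $p$ be the last of them, and let $H=O\cap[1,p]$. For every $M'\subseteq M$, the set $H\cup M'$ is a union of at most $2q$ intervals. In particular, $H$ is simple and feasible, so $w(H)\le1$. The units after $p$ therefore weigh more than $2\mu$ in total.

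Let $Z$ be the shortest suffix of $[1,n]$ with $w(Z)\ge\mu$. Then $Z\subseteq(p,n]$ and $w(Z)<2\mu$. Define

$$U=(p,n]\setminus Z,\qquad L=O\cap U,\qquad s=\max_{v\in Z}w_v .$$

Every unit of $U$ weighs at least $s$, and

$$w(H\cup L)>w(O)-2\mu>1. \tag{9}$$

**Claim.** *Let $X\subseteq L$ have at most $q$ units, and let $I\subseteq U$ be a possibly empty interval with $w(I)\le w(X)-s$. Then $c(I)\le c(X)$.*

To prove the claim, we build a set $A$, disjoint from $X\cup I$, such that $A\cup I$ is feasible and $A\cup X$ is not.

Start with $A=H$. The set $H\cup X$ is simple and feasible, so $w(A)+w(X)\le1$. Add the units of $M\cup(U\setminus(X\cup I))$ in increasing order, stopping just before the first one that would make $w(A)+w(X)>1$. Such a unit exists. Indeed, $w(M)\ge w(X)\ge w(I)$, so adding all of them would give

$$w(A)+w(X)\ge w(H)+w(M)+w(U)-w(I)\ge w(H\cup L)>1 .$$

When we stop, $1-\mu<w(A)+w(X)\le1$. Next add units of $Z$ in increasing order until this sum first exceeds $1$, which happens because $w(Z)\ge\mu$. Now $1<w(A)+w(X)\le1+s$, and hence

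$$w(A\cup I)\le1<w(A\cup X).$$

The set $A$ has at most $2q$ intervals in $[1,p]$, at most $q+2$ in $U$, and one in $Z$. So $A\cup I$ and $A\cup X$ are both simple. Neither is a counterexample, so $c(A\cup I)\le\mathcal B<c(A\cup X)$. Subtracting $c(A)$ proves the claim.

Now split $L$, in increasing order, into nonempty blocks $X_1,\dots,X_m$ of $q$ units each, except that the last may be smaller. Let $t_j$ be the weight of the first unit of $X_j$. Since $|H|\ge q$, this unit comes after $o_{jq}$. Therefore

$$\sum_{j=1}^m t_j\le w(D). \tag{10}$$

Starting at the right end of $U$ and moving left, choose consecutive intervals $I_m,I_{m-1},\dots,I_1$. Make each as long as possible subject to $w(I_j)\le w(X_j)-s$. Empty intervals are allowed, and the right side is non-negative.

The suffix $I_j\cup\dots\cup I_m$ of $U$ weighs strictly less than $X_j\cup\dots\cup X_m$, so it does not contain the first unit of $X_j$. The next unit to its left therefore lies in $U$ and weighs at most $t_j$. By maximality,

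$$w(I_j)>w(X_j)-s-t_j\ge w(X_j)-2t_j. \tag{11}$$

Let $J=I_1\cup\dots\cup I_m$. The claim gives $c(H\cup J)\le c(H\cup L)\le\mathcal B$. As $J$ is an interval, $H\cup J$ is simple, and so $w(H\cup J)\le1$. Combining this with (9), (11) and (10),

$$w(O)\le w(H\cup L)+2\mu\le1+2\sum_{j=1}^mt_j+2\mu\le1+4w(D).\qquad\square$$

**Lemma 4.** *The proposals in Algorithm 3 can be generated deterministically so that only $n^{O(1)}$ of them are rejected. They are rational, and their bit length and the time to generate them are polynomial in $n$.*

*Proof.* We use the central-cut ellipsoid method (Grötschel et al., 1988, Theorem 3.2.1) in the following form. Let $\mathcal C\subseteq[0,1]^n$ be an unknown ball of known radius $r$. The method proposes rational points $w$. To reject a proposal, one supplies a nonzero $g\in\{0,\pm1\}^n$ with $g\cdot x\le g\cdot w$ for all $x\in\mathcal C$. The number of rejections, the bit lengths and the running time are then polynomial in $n$ and $\log(1/r)$.

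To obtain $\mathcal C$, consider the pairs $(x,\gamma)$ satisfying

$$x_v\ge\gamma\ge0\ \ (v\in V),\qquad x(S)\le1-\gamma\ \ (S\text{ feasible}),\qquad x(S)\ge1+\gamma\ \ (S\text{ infeasible}).$$

They form a bounded polytope, since all singletons are feasible. The polytope has a point with $\gamma>0$. To see this, choose $\mathcal B'>\mathcal B$ below the cost of every infeasible set, and take $x_v=(c_v+\eta)/\mathcal B'$ for a small $\eta>0$.

A vertex $(x^\circ,\gamma^\circ)$ maximizing $\gamma$ solves a nonsingular system of $n+1$ equations with entries in $\{0,\pm1\}$. By Cramer's rule, $\gamma^\circ\ge1/(n+1)!$. Let $\mathcal C$ be the ball of radius $r=1/(n\,(n+1)!)$ about $x^\circ$. Every $x\in\mathcal C$ lies in $[0,1]^n$, has $x(S)\le1$ for feasible $S$, and has $x(S)\ge1$ for infeasible $S$.

Each report of Algorithm 3 now supplies a valid $g$:

- If $w_v\le0$, take $g=-\mathbf 1_{\{v\}}$.
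- If $S$ is feasible and $w(S)>1$, take $g=\mathbf 1_S$.
- If $S$ is infeasible and $w(S)\le1$, take $g=-\mathbf 1_S$.

The empty set is never a counterexample, so $g\ne0$. Finally, $\log(1/r)=O(n\log n)$. □

*Proof of Theorem 1.* By Lemma 4, the algorithm stops after $n^{O(1)}$ rounds. Each round tests $n^{O(q)}$ simple sets and runs Algorithm 2 at most once. This gives the bounds on time and queries.

Let $w$ be the last proposal. It is positive and has no simple counterexample, so in particular every $w_v\le1$. The output $G_f$ passed a feasibility test, and Theorem 2(a) gives

$$f(G_f)\ge(1-1/e)\max\{f(S):w(S)\le1\}. \tag{12}$$

Write $S^*=\{o_1<o_2<\cdots\}$ and let $D_i=\{o_l:l\equiv i \pmod q\}$ for $i=1,\dots,q$. Each $o_{jq}$ is at or after $o_{(j-1)q+i}$, so $w(D_i)\ge w(D_q)$.

Group these classes four at a time into disjoint sets $P_1,\dots,P_h$, where $h=\lceil1/\varepsilon\rceil$. By Lemma 3, for every $i$,

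$$w(S^*\setminus P_i)\le1+4w(D_q)-w(P_i)\le1 .$$

By (2), some $i$ has $f(S^*\setminus P_i)\ge(1-\varepsilon)f(S^*)$. Together with (12), this proves (4). □

*Proof of Theorem 3.* Put

$$j=\lfloor1/(6\varepsilon)\rfloor\ge2,\qquad k=2j^2,\qquad d=k-j,\qquad m=k-2j .$$

Let $n\ge3k$, and let $O$ be a uniformly random $k$-subset of $V$.

*The costs.* Units of $O$ cost $j-1$, all other units cost $j$, and $\mathcal B=k(j-1)=jm$. Then $O$ is feasible and every set of more than $k$ units is infeasible. Since $c(S)=j|S|-|S\cap O|$, a set with $|S\cap O|<j$ is feasible exactly when $|S|\le m$.

*The objective.* Define

$$\psi(x)=\begin{cases}e^{-x/d},&0\le x\le d,\\ e^{-1}\max\{0,\,2-x/d\},&x\ge d.\end{cases}$$

This function is convex and nonincreasing. Checking each piece shows that, for integers $x\ge0$,

$$\psi(x)-\psi(x+1)\ge\psi(x+1)/d. \tag{13}$$

For a set $S$ with $i=|S\cap O|$, put

$$x=|S\setminus O|+\min\{i,j\},\qquad\theta=1-\frac{\max\{0,i-j\}}d,\qquad f(S)=1-\theta\,\psi(x).$$

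Then $f(\emptyset)=0$ and $f(O)=1$. A new unit outside $O$ has gain $\theta(\psi(x)-\psi(x+1))$. A new unit of $O$ has gain $\psi(x)-\psi(x+1)$ if $i<j$, and gain $\psi(x)/d$ if $i\ge j$.

Each of these expressions is non-negative and does not increase as $S$ grows. When $i$ passes from $j-1$ to $j$, the value of $x$ rises by one, and (13) shows that the gain of a unit of $O$ still does not increase. So $f$ is monotone and submodular.

*The queries.* Fix the random choices of an algorithm that makes at most $Q$ queries. Consider a reference run, cut off after $Q$ queries, in which every set $S$ is given the value $1-\psi(|S|)$ and is declared feasible exactly when $|S|\le m$. This run does not depend on $O$.

The reference answers are correct if $|S\cap O|<j$. They are also correct if $|S|\ge3k$, because such a set is infeasible and has value $1$. A fixed set of fewer than $3k$ units contains at least $j$ members of $O$ with probability at most

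$$\binom{3k}j\Bigl(\frac kn\Bigr)^j\le\Bigl(\frac{3k^2}n\Bigr)^j .$$

Apply a union bound to the queries and the output of the reference run. Except with probability $(Q+1)(3k^2/n)^j$, the true run coincides with it and its output has the reference value and feasibility. Being feasible, that output has at most $m$ units. Its value is therefore at most

$$1-\psi(m)=1-e^{-1+1/(2j-1)}\le1-\frac1e-\frac1{2ej}\le1-\frac1e-1.1\,\varepsilon .$$

Since $f\le1$ everywhere and $f(S^*)=1$, an expected factor of $1-1/e-\varepsilon$ requires $(Q+1)(3k^2/n)^j\ge\varepsilon/10$. Hence $Q=\Omega_\varepsilon(n^j)$.

An algorithm with factor $1-1/e$ is subject to this bound for every fixed $\varepsilon$, so its number of queries is not polynomial. □
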